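\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tri}{\triangleq}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bb}{\bar\beta}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bk}{\bar\kappa}

\begin{document}
\title{Critical Transmission Costs and Near-Critical Feedback Gain of the Binary State Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Binary State Symmetric Channel $BSSC(\alpha,\beta)$, $\alpha+\beta>1$, with known initial output and prescribed average transmission cost. We show that the capacities with and without feedback agree exactly on an explicit interval of costs. At a small distance $\delta$ beyond an endpoint of this interval lying in $(0,1)$, we determine the feedback gain up to constant factors: it has order $e^{-\Xi/\sqrt\delta}$, with $\Xi$ in closed form. We also determine when a time-invariant Markov input of finite order attains the feedback capacity. Without a cost constraint this happens only if $\alpha=\beta$.
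\end{abstract}

\section{Introduction}
For a channel whose state is its previous output, feedback makes the state available to the encoder, and feedback capacity becomes a Markov decision problem. Chen and Berger \cite{cb} obtained single letter expressions in this way, and closed forms for binary alphabets are given in \cite{sck}. Capacity without feedback is in general known only as a multi-letter limit.

The main way of evaluating this limit is to show that feedback is useless. Permuter, Asnani and Weissman \cite{paw} did so for the binary Previous Output is the STate (POST$(a,b)$) channel without cost. They inverted the channel matrix and checked that the optimal Markov output comes from a nonnegative input distribution. Zhang, Chen and Wang \cite{zcw} extended the method to approximately memoryless surjective POST channels. Song, Alajaji and Linder \cite{sal} showed, for certain noise-erasure channels, that feedback can become useful once a cost is imposed.

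The Binary State Symmetric Channel (BSSC) is a relabeled POST$(a,b)$ channel. Kourtellaris and Charalambous \cite{kc} computed its feedback capacity at every transmission cost $\kappa$. They also stated that a first order Markov input attains the same value without feedback \cite[Theorem 3]{kc}; see also \cite{kct}. That input has the optimal pairwise statistics, but its output need not be Markov, and the statement turns out to need correction.

This paper gives the following results, under the normalization $\alpha+\beta>1$.
\begin{enumerate}
\item Feedback is useless if and only if $\kappa$ lies in an explicit interval $[\kappa_-,\kappa_+]$ (Theorem~\ref{th:int}).
\item On this interval, a time-invariant Markov input of finite order is optimal for at most two values of $\kappa$ (Theorem~\ref{th:markov}).
\item If $\beta<1$, the feedback gain at $\kappa_--\delta$ lies between two constant multiples of $e^{-\Xi/\sqrt\delta}$ for small $\delta$, with $\Xi$ explicit. The analogous law holds at $\kappa_++\delta$ if $\alpha<1$ (Theorem~\ref{th:main}).
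\end{enumerate}
The third is the main result. It concerns costs at which the method of \cite{paw,zcw} produces a signed measure, and it finds the order of the smallest information loss at which that measure can be made nonnegative.

The channel inversion, and the use of an invariant interval to prove positivity, are taken from \cite{paw}. That paper also observes that its input for the POST$(\alpha)$ channel has infinite memory. For $\alpha=\beta$, the positivity threshold of Theorem~\ref{th:int} is Gray's critical distortion for a binary Markov source \cite{gray}; see \cite{kri} for finite blocks. The length scale $\delta^{-1/2}$ is the familiar passage time near a tangent bifurcation \cite{pm}.

\section{Problem Formulation}
In this section we define the channel, recall its feedback capacity, and express the feedback gain as a divergence.

Logarithms are natural and $\bar x\tri1-x$. Binary entropy and binary divergence are denoted by $H(\cdot)$ and $D_2(\cdot\|\cdot)$. Inputs $A_i$ and outputs $B_i$, $i\ge1$, take values in $\{+,-\}=\{+1,-1\}$. The initial output $b_0=+$ is known to both terminals. We write $\sigma^m$ for $m$ copies of the symbol $\sigma$. Matrices are indexed in the order $+,-$, and $\one\tri(1,1)^T$.

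\subsection{The BSSC and its Feedback Capacity}
\begin{definition}(Channel and transmission cost)\\
The $BSSC(\alpha,\beta)$ is the unit memory channel $W(b_i|a_i,b_{i-1})$ for which $b_i=a_i$ with probability $\alpha$ if $a_i=b_{i-1}$, and with probability $\beta$ otherwise. The average cost is $\frac1n\sum_{i=1}^n\Pr\{A_i=B_{i-1}\}$.
\end{definition}
We assume throughout that
\[
u\tri\alpha+\beta-1=\alpha-\bb=\beta-\ba>0 .
\]
If $u=0$ the capacity is zero, and $u<0$ reduces to $u>0$ by relabeling the inputs. To a cost $\kappa\in[0,1]$ we associate $\lambda\tri\bb+u\kappa$. By \cite[Theorem 1]{kc}, the feedback capacity at average cost equal to $\kappa$ is
\begin{equation}
C^{fb}(\kappa)=H(\lambda)-\kappa H(\alpha)-\bk H(\beta).\label{cfb}
\end{equation}
This function is strictly concave. Its maximizer $\kappa^*$, with associated value $\lambda^*$, satisfies
\begin{equation}
H'(\lambda^*)=\frac1u\int_{\bb}^{\alpha}\log\frac{1-t}{t}\,dt.\label{star}
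\end{equation}

\begin{definition}(Capacity without feedback and feedback gain)\\
$C_n^{nfb}(\kappa)$ is the supremum of $\frac1nI(A^n;B^n)$ over inputs without feedback whose average cost equals $\kappa$, with $\sup\emptyset=-\infty$. We set
\[
C^{nfb}(\kappa)\tri\limsup_{n\to\infty}C_n^{nfb}(\kappa),\qquad \Delta_n(\kappa)\tri C^{fb}(\kappa)-C_n^{nfb}(\kappa).
\]
\end{definition}
All our estimates hold for every large $n$, so they apply equally to the lower limit. The inequality constraint is treated in Remark~\ref{rem:ineq}.

Changing the signs of $a_i$ and $b_i$ at odd times preserves information, and acts on the parameters by
\begin{equation}
(\alpha,\beta,\kappa,\lambda)\longmapsto(\beta,\alpha,\bk,\bl).\label{sym}
\end{equation}

\subsection{Divergence Form of the Gain and the Inverse Channel}
Let $Q=Q_\lambda$ be the law of the Markov chain that starts at $b_0$ and repeats its last symbol with probability $\lambda$.

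\begin{lemma}\label{lem:div}
Let an input without feedback have average cost $\kappa'$ and output law $P$, and put $\lambda'=\bb+u\kappa'$. For $0<\lambda<1$,
\begin{equation}
\tfrac1nI(A^n;B^n)=C^{fb}(\kappa')+D_2(\lambda'\|\lambda)-\tfrac1nD(P\|Q_\lambda),\qquad
D_2(\lambda'\|\lambda)\le\tfrac1nD(P\|Q_\lambda).\label{div}
\end{equation}
\end{lemma}
\begin{proof}
We have $H(B^n|A^n)=n\kappa'H(\alpha)+n(1-\kappa')H(\beta)$. The expected number of output repetitions is $n\lambda'$. Hence $H(B^n)\le nH(\lambda')$ and $D(P\|Q_\lambda)=nH(\lambda')+nD_2(\lambda'\|\lambda)-H(B^n)$.
\end{proof}

Define
\[
V_+\tri\frac1u\begin{bmatrix}\beta&-\bb\\ \alpha&-\ba\end{bmatrix},\qquad
V_-\tri\frac1u\begin{bmatrix}-\ba&\alpha\\ -\bb&\beta\end{bmatrix},\qquad
V(a^m|b_0^m)\tri\prod_{i=1}^mV_{a_i}(b_{i-1},b_i).
\]
Then $\sum_bW(b|a',b')V_a(b',b)=1_{\{a=a'\}}$ and $\sum_aV_a(b',b)=1$. Conditioning on the input and summing over the last output first, we obtain, for every input without feedback,
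\begin{equation}
\E\,V(a^m|B_i^{i+m})=\Pr\{A_{i+1}^{i+m}=a^m\}.\label{inv}
\end{equation}
In particular, $V$ inverts the $2^n\times2^n$ channel matrix. Thus $\sum_{b^n}P(b^n)V(a^n|b_0^n)$ is the unique signed input with output $P$, and it has the same total mass as $P$.

Put $T_a(b',b)\tri Q(b|b')V_a(b',b)$. The signed input with output $Q$ is
\begin{equation}
P^*(a^n)=(1,0)\,T_{a_1}\cdots T_{a_n}\one,\qquad
T_+=\frac1u\begin{bmatrix}\lambda\beta&-\bl\bb\\ \bl\alpha&-\lambda\ba\end{bmatrix},\label{pstar}
\end{equation}
and $T_-$ is $T_+$ with the two indices interchanged. We have $T_+\one=(\kappa,\bk)^T$ and $T_-\one=(\bk,\kappa)^T$. Both matrices have the characteristic polynomial
\begin{equation}
\chi(x)=x^2-\lambda x+d,\qquad d\tri\frac{\bl^2\alpha\bb-\lambda^2\ba\beta}{u^2}.\label{chi}
\end{equation}
The symmetry (\ref{sym}) changes the sign of $d$. We will also use the Donsker--Varadhan inequality
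\begin{equation}
D(P\|Q)\ge\E_PF-\log\E_Qe^F.\label{dv}
\end{equation}

\section{Explicit Expressions of the Costs at which Feedback is Useless}
In this section we find the costs at which (\ref{cfb}) is attained without feedback, and we examine the inputs that attain it.

\subsection{Capacity without Feedback with Transmission Cost}
Define
\begin{equation}
\lambda_-\tri\frac{2\sqrt{\alpha\bb}}{\ba+\beta+2\sqrt{\alpha\bb}},\qquad
\lambda_+\tri\frac{\alpha+\bb}{\alpha+\bb+2\sqrt{\ba\beta}},\qquad
\kappa_\pm\tri\frac{\lambda_\pm-\bb}{u}.\label{crit}
\end{equation}
The two critical values are exchanged by (\ref{sym}). Since
\begin{equation}
u^2(4d-\lambda^2)=4\bl^2\alpha\bb-\lambda^2(\ba+\beta)^2,\label{disc}
\end{equation}
the condition $\kappa\ge\kappa_-$ is equivalent to $d\le\lambda^2/4$.

\begin{theorem}(Costs at which feedback is useless)\label{th:int}\\
{\bf (a)} If $\kappa\in[\kappa_-,\kappa_+]$, then $C_n^{nfb}(\kappa)=C^{fb}(\kappa)$ for every $n$. An optimal input is given by
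\begin{equation}
\Pr\{A_1=b_0\}=\kappa,\qquad \Pr\{A_{i+1}=a_i\,|\,a^i\}=\lambda-d/\xi_i,\label{rec}
\end{equation}
where $\xi_i$ is the conditional probability of $a_i$ given $a^{i-1}$, and $d/\xi_i\tri0$ if $d=0$.\\
{\bf (b)} For every other $\kappa\in[0,1]$, $C^{nfb}(\kappa)<C^{fb}(\kappa)$.\\
{\bf (c)} $\kappa_-\le\kappa^*\le\kappa_+$.
\end{theorem}
\begin{proof}
(a) An input with output $Q$ has cost $\kappa$ and rate (\ref{cfb}), so it suffices to show that $P^*\ge0$. The identity $(T_++T_-)\one=\one$ makes $P^*$ consistent in $n$. The Cayley--Hamilton theorem gives $P^*(xaa)=\lambda P^*(xa)-dP^*(x)$ for every word $x$, which is (\ref{rec}). The case $d=0$ is now clear, and by (\ref{sym}) we may assume $0<d\le\lambda^2/4$.

Let $0<r_1\le r_2$ be the roots of $\chi$. The map $f(\xi)\tri\lambda-d/\xi$ is increasing, fixes $r_1$, and satisfies $f(\xi)\le\xi$ for $\xi\ge r_2$. Since $1-r_1\ge r_2$, both $f$ and $1-f$ map $[r_1,1-r_1]$ into itself. It remains to show that this interval contains $\kappa$. Direct calculation gives
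\begin{equation}
\kappa-\frac\lambda2=\frac{\lambda(\ba+\beta)-2\bl\bb}{2u},\qquad \chi(\bk)=\frac{(\bk-\kappa)\bl\alpha}{u}.\label{init}
\end{equation}
By (\ref{disc}) and $\alpha>\bb$, the first expression is nonnegative, so $\kappa\ge\lambda/2\ge r_1$. If $\kappa\le1/2$, then also $\bk\ge r_1$. If $\kappa>1/2$, then $\chi(\bk)\le0$, and again $\bk\ge r_1$.

(b) By symmetry let $\kappa<\kappa_-$. This forces $\beta<1$ and $0<\lambda<1$. Define
\begin{equation}
r\tri\sqrt d,\qquad \phi\tri\arccos\frac{\lambda}{2r}\in\Big(0,\frac\pi2\Big),\qquad L\tri\frac\pi\phi,\qquad G_x\tri\frac{\sin x\phi}{\sin\phi}.\label{angle}
\end{equation}
The matrix $U_\sigma\tri T_\sigma/r$ has determinant $1$ and trace $2\cos\phi$, so
\begin{equation}
U_\sigma^j=G_j\,(U_\sigma-\cos\phi\,I)+\cos(j\phi)\,I.\label{pow}
\end{equation}
Let $k=\lceil L\rceil$ and $\Phi(b_0^k)\tri\sum_\sigma V(\sigma^k|b_0^k)$. Since $\pi\le k\phi<\pi+\phi$, for either starting symbol
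\begin{equation}
\E_Q[\Phi\,|\,b_0]=\one^TT_+^k\one=r^k\big(\bl G_k/r+2\cos k\phi\big)\le-2r^k\cos\phi<0.\label{neg}
\end{equation}
Hence $\E_Q[e^{s\Phi}|b_0]\le e^{-\eta}$ for some $s,\eta>0$. By (\ref{inv}), every shift of $\Phi$ has nonnegative mean under an output law $P$ obtained without feedback. Applying (\ref{dv}) to the sum of $s\Phi$ over consecutive blocks gives $D(P\|Q)\ge\eta\lfloor n/k\rfloor$. The claim follows from Lemma~\ref{lem:div}.

(c) By concavity, the mean of $\log(1-t)$ over $[\bb,\alpha]$ is at most $\log\frac{\ba+\beta}2$, and the mean of $\log t$ is at least $\log\sqrt{\alpha\bb}$. Thus (\ref{star}) gives $H'(\lambda^*)\le H'(\lambda_-)$, that is, $\lambda^*\ge\lambda_-$. The other inequality follows from (\ref{sym}).
\end{proof}

Parts (a) and (c) recover the equality of the unconstrained capacities proved in \cite{paw}.

\subsection{Markov Inputs with \& without Transmission Cost}
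By a Markov input we mean a chain of any finite order, with time-invariant transition probabilities and any initial law.

\begin{theorem}(Optimality of Markov inputs)\label{th:markov}\\
{\bf (a)} Let $\kappa\in[\kappa_-,\kappa_+]$. A Markov input whose average cost tends to $\kappa$ and for which $\frac1nI(A^n;B^n)\to C^{fb}(\kappa)$ exists if and only if $d=0$ or $\kappa=1/2$.\\
{\bf (b)} Without a cost constraint, a Markov input attains capacity if and only if $\alpha=\beta$.
\end{theorem}
\begin{proof}
(a) From (\ref{pstar}), $\chi(\frac12)=(\frac12-\kappa)\big(\frac{\lambda\beta+\bl\alpha}{u}-\frac12\big)$, and the second factor is positive. So $f(\frac12)=\frac12$ if and only if $\kappa=\frac12$. The input (\ref{rec}) is therefore independent and uniform if $\kappa=1/2$. It is first order Markov if $d=0$.

Conversely, let $d\ne0$, which implies $0<\lambda<1$, and let a chain of order $m\ge1$ be optimal. By Lemma~\ref{lem:div}, $D(P\|Q)=o(n)$. By the chain rule and Pinsker's inequality, the time average of $\E|P(+|B^{i-1})-Q(+|B_{i-1})|$ tends to zero. Hence the time-averaged laws of output blocks converge to those of the stationary version of $Q$. By (\ref{inv}), the time-averaged laws of input blocks converge to
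\[
\bar P(a^j)=\tfrac12\one^TT_{a_1}\cdots T_{a_j}\one .
\]
This law obeys the recursion in (\ref{rec}) with $\xi_1=1/2$. It has full support by the preceding proof, and it inherits the order $m$ transition probabilities of the input. Its probabilities of $+$ after the words $+\,+^m$ and $-\,+^m$ are the $m$-fold iterates of $f$ at $f(\frac12)$ and $1-f(\frac12)$. They must agree, and $f$ is injective. So $f(\frac12)=\frac12$ and $\kappa=1/2$.

(b) If $\alpha=\beta$, then $\kappa^*=1/2$. Let $\alpha\ne\beta$, so that $t_0\tri(\alpha+\bb)/2\ne1/2$. By Lemma~\ref{lem:div} and strict concavity, the cost of an optimal input tends to $\kappa^*$. The function
\[
H'(t_0+t)+H'(t_0-t)=\log\frac{(1-t_0)^2-t^2}{t_0^2-t^2},\qquad 0\le t\le u/2,
\]
is strictly monotone, and by (\ref{star}) its mean is $2H'(\lambda^*)$. The mean differs from the value at $0$, which excludes $\kappa^*=1/2$. It also differs from the possibly infinite value at $u/2$, which excludes $d=0$. Now apply (a).
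\end{proof}

\section{Feedback Gain of the BSSC near the Critical Costs}
We now state the main theorem. For $\beta<1$ define
\begin{equation}
\Xi(\alpha,\beta)\tri\pi\sqrt{\frac{u\lambda_-^3}{8\alpha\bb(1-\lambda_-)}}\;
\log\frac{2\big(\ba^2+\beta^2+(\ba+\beta)\sqrt{u^2+\alpha\bb}\,\big)}{u^2\lambda_-}.\label{Xi}
\end{equation}
The argument of the logarithm exceeds $2$, because $\beta\ge u$.

\begin{theorem}(Exact order of the near-critical feedback gain)\label{th:main}\\
Let $\alpha+\beta>1$ and $\beta<1$. There are $c,C,\delta_0>0$, depending only on $(\alpha,\beta)$, such that for $0<\delta<\delta_0$ and all $n\ge C/\sqrt\delta$,
\begin{equation}
c\,e^{-\Xi(\alpha,\beta)/\sqrt\delta}\le\Delta_n(\kappa_--\delta)\le C\,e^{-\Xi(\alpha,\beta)/\sqrt\delta}.\label{main}
\end{equation}
In particular, these bounds hold for $C^{fb}(\kappa_--\delta)-C^{nfb}(\kappa_--\delta)$. If $\alpha+\beta>1$ and $\alpha<1$, the same statements hold at $\kappa_++\delta$ with $\Xi(\beta,\alpha)$.
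\end{theorem}

By (\ref{sym}) it suffices to treat $\kappa=\kappa_--\delta$. The signed input $P^*$ becomes negative on runs of length about $L$. The lower bound tests for all such runs at once. The upper bound perturbs $Q$ on windows whose length is at least $L$ minus a constant.

We keep the notation (\ref{angle}) and take $\delta$ small. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $(\alpha,\beta)$ and may change from line to line. At the critical cost, $\chi(x)=(x-r_0)^2$ with $r_0\tri\lambda_-/2<1/2$, and (\ref{init}) gives
\begin{equation}
0<r_0<\kappa_-<1/2.\label{order}
\end{equation}
As $\delta\to0$ we have $r\to r_0$ and $\phi\to0$. Also $|G_x|\le2|x|$, and (\ref{pow}) gives
\begin{equation}
\|U_\sigma^j\|\le C(1+|G_j|),\qquad\|U_\sigma^{j+1}-U_\sigma^j\|\le C.\label{Ub}
\end{equation}

\subsection{Second Moments of the Inverse Channel}
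Let $S_{a\sigma}(b',b)\tri Q(b|b')V_a(b',b)V_\sigma(b',b)$. Then
\[
S_{++}=\frac1{u^2}\begin{bmatrix}\lambda\beta^2&\bl\bb^2\\ \bl\alpha^2&\lambda\ba^2\end{bmatrix},\qquad
S_{+-}=S_{-+}=-\frac1{u^2}\begin{bmatrix}\lambda\ba\beta&\bl\alpha\bb\\ \bl\alpha\bb&\lambda\ba\beta\end{bmatrix},
\]
and $S_{--}$ is $S_{++}$ with the indices interchanged. The matrix $S_{++}$ is primitive. Let $\Lambda$ be its Perron eigenvalue, and set
\[
\hat S_{a\sigma}\tri S_{a\sigma}/\Lambda,\qquad\tau\tri r^2/\Lambda .
\]
At the critical cost,
\begin{equation}
2\bl\sqrt{\alpha\bb}=\lambda(\ba+\beta),\label{crel}
\end{equation}
and therefore $2u^2\Lambda=\lambda\big(\ba^2+\beta^2+(\ba+\beta)\sqrt{u^2+\alpha\bb}\big)$. Thus $1/\tau$ equals the argument of the logarithm in (\ref{Xi}), up to $O(\delta)$. By (\ref{disc}),
\[
\tan^2\phi=\frac{4\alpha\bb(\bl/\lambda)^2-(\ba+\beta)^2}{u^2}=\frac{8\alpha\bb(1-\lambda_-)}{u\lambda_-^3}\,\delta+O(\delta^2).
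\]
Consequently $L=O(\delta^{-1/2})$ and
\begin{equation}
\tau^L=\exp\big(-\Xi(\alpha,\beta)/\sqrt\delta+O(\sqrt\delta)\big).\label{tauL}
\end{equation}

\begin{lemma}\label{lem:mom}
There is a constant $\vartheta<1$, larger than the critical value of $\tau$, such that the following hold for small $\delta$.\\
{\bf (a)} The products $\hat S_{a_1\sigma}\cdots\hat S_{a_m\sigma}$ are uniformly bounded. Moreover, $\hat S_{-\sigma,\sigma}^m=O(\vartheta^m)$ and $\hat S_{\sigma\sigma}^m=h_\sigma l_\sigma+O(\vartheta^m)$, where the column $h_\sigma$ and the row $l_\sigma$ have entries in $[c,C]$.\\
{\bf (b)} The function $(r/\Lambda)^mV(\sigma^m|b_0^m)$ is $O(\vartheta^m)$. Its second moment under $Q$, given either starting symbol, is $O(\tau^m)$.
\end{lemma}
\begin{proof}
Take $\sigma=+$. We prove strict inequalities at the critical cost; they persist nearby by continuity.

(a) Let $h=(1,\eta)^T$ be the Perron vector of $S_{++}$. The eigenvalue equations and (\ref{crel}) give $\alpha^2/\eta-\bb^2\eta=2u\sqrt{\alpha\bb}$. The left side decreases in $\eta$, and equals $u\sqrt{\alpha\bb}$ at $\eta=\sqrt{\alpha/\bb}$. Hence $\eta<\sqrt{\alpha/\bb}$. By (\ref{crel}) and $\ba<\beta$, we get $\bl\bb\eta<\lambda\beta$ and $\lambda\ba\eta<\bl\alpha$. Therefore, entrywise,
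\[
(S_{++}-|S_{-+}|)h=\frac1u\begin{bmatrix}\lambda\beta-\bl\bb\eta\\ \bl\alpha-\lambda\ba\eta\end{bmatrix}>0 .
\]
So $\hat S_{++}h=h$ and $|\hat S_{-+}|h\le\vartheta h$ for some $\vartheta<1$, which proves the first two claims. The third is the Perron--Frobenius theorem.

(b) The second moment is $(r/\Lambda)^{2m}(S_{++}^m\one)(b_0)=O(\tau^m)$. In $V(+^m|b_0^m)$, an output repetition contributes a factor of modulus at most $\beta/u$, while changes contribute $\bb/u$ and $\alpha/u$ alternately. It therefore suffices to check that $ru\max\{\beta,\sqrt{\alpha\bb}\}<u^2\Lambda$. At the critical cost, $ru\beta\le\lambda\beta^2<u^2\Lambda$, and $ru\sqrt{\alpha\bb}=\bl\alpha\bb\,u/(\ba+\beta)\le\bl\alpha\bb<u^2\Lambda$.
\end{proof}

\subsection{Lower Bound on the Divergence}
\begin{lemma}\label{lem:low}
For small $\delta$ and $n\ge2\lceil L\rceil$, every output law $P$ obtained without feedback, at any cost, satisfies $D(P\|Q)\ge cn\tau^L$.
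\end{lemma}
\begin{proof}
Let $k=\lceil L\rceil$ and $F\tri(r/\Lambda)^k\sum_{i=0}^{n-k}\Phi(B_i^{i+k})$. By (\ref{inv}), (\ref{neg}) and $2\cos\phi\ge1$,
\[
\E_PF-\E_QF\ge n\tau^k/2 .
\]
Write $F-\E_QF=\sum_{j=1}^nM_j$, where $M_j\tri\E_Q[F|B^j]-\E_Q[F|B^{j-1}]$. The mean of $\Phi$ does not depend on the starting symbol, so only the terms with $j-k\le i<j$ contribute to $M_j$. For $0\le m\le k$,
\[
(r/\Lambda)^k\,\E_Q[\Phi(B_i^{i+k})|B^{i+m}]=\tau^{k-m}\sum_\sigma(r/\Lambda)^mV(\sigma^m|B_i^{i+m})\,(U_\sigma^{k-m}\one)(B_{i+m}),
\]
and the last factor is $O(1+k-m)$. Sum over $m$, using Lemma~\ref{lem:mom}(b) and Minkowski's inequality. This gives
\[
|M_j|\le C\vartheta^k,\qquad\E_Q[M_j^2|B^{j-k}]\le C\tau^k,
\]
where the conditioning is trivial if $j\le k$.

Put $\Sigma_j\tri\E_Q[M_j^2|B^{j-1}]$. For small $\delta$ we have $|M_j|\le1$ and $k\Sigma_j\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the variable $\exp\sum_j(sM_j-s^2\Sigma_j)$ has $Q$-mean at most one for $0<s\le1$. By (\ref{dv}),
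\begin{equation}
D(P\|Q)\ge sn\tau^k/2-s^2\sum_j\E_P\Sigma_j.\label{low1}
\end{equation}

To bound the last sum, let $\mathcal J\subset\{1,\dots,n\}$ be a residue class modulo $k$. Successive conditioning, with $e^x\le1+2x$ on $[0,1]$, gives $\log\E_Q\exp(k\sum_{j\in\mathcal J}\Sigma_j)\le Ck|\mathcal J|\tau^k$. Apply (\ref{dv}), add over the $k$ classes, and divide by $k$. The result is
\[
\sum_j\E_P\Sigma_j\le D(P\|Q)+Cn\tau^k .
\]
Now (\ref{low1}) yields $2D(P\|Q)\ge(s/2-Cs^2)n\tau^k$. Take $s$ to be a small constant.
\end{proof}

\subsection{A Corrected Output Distribution}
We first construct local perturbations of $Q$ that have small variance and a prescribed effect on constant input words. Let $v_+\tri(\beta,\bb)$ and $v_-\tri(\ba,\alpha)$.

\begin{lemma}\label{lem:loc}
For all $m$ larger than a constant there is a function $\psi_m(b_0^m)$, continuous in $\kappa$, such that $\E_Q[\psi_m|b_0^{m-1}]=0$ and $\E_Q[\psi_m^2|b_0]\le C\tau^m$, and such that the matrices
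\[
\Gamma(a^m)(b_0,b_m)\tri r^{-m}\sum_{b_1^{m-1}}Q(b_1^m|b_0)\,\psi_m(b_0^m)\,V(a^m|b_0^m)
\]
are uniformly bounded and satisfy
\begin{equation}
\Gamma(\sigma^m)=\one v_\sigma,\qquad\Gamma(\sigma^jx)=\one R(\sigma,x)+O(\vartheta^j).\label{Gam}
\end{equation}
Here $x$ is any nonempty word, and the row vector $R(\sigma,x)$ is uniformly bounded and does not depend on $j$.
\end{lemma}
\begin{proof}
With coefficients $\zeta_{m,\sigma}(b_0)$ to be chosen, set
\[
\psi_m(b_0^m)\tri ur\,\frac{b_m1_{\{b_{m-1}=+\}}}{Q(b_m|+)}\sum_\sigma\zeta_{m,\sigma}(b_0)\,(r/\Lambda)^{m-1}V(\sigma^{m-1}|b_0^{m-1}).
\]
Its conditional mean is zero. Since $ubV_a(+,b)=a\,v_a(b)$,
\[
\Gamma(a^m)(b_0,\cdot)=\Big[\sum_\sigma\zeta_{m,\sigma}(b_0)\,(\hat S_{a_1\sigma}\cdots\hat S_{a_{m-1}\sigma})(b_0,+)\Big]\,a_mv_{a_m}.
\]
We require the bracket to be $+1$ for $a^{m-1}=+^{m-1}$ and $-1$ for $a^{m-1}=-^{m-1}$. For each $b_0$ this is a $2\times2$ linear system. By Lemma~\ref{lem:mom}(a), its matrix is within $O(\vartheta^m)$ of a diagonal matrix with diagonal entries $h_\sigma(b_0)l_\sigma(+)$. For large $m$ it has a unique solution, and
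\[
\zeta_{m,\sigma}(b_0)=\frac{\sigma}{h_\sigma(b_0)l_\sigma(+)}+O(\vartheta^m).
\]
This gives the first identity in (\ref{Gam}), and Lemma~\ref{lem:mom} gives the two bounds. If $a^m=\sigma^jx$ and $x$ has length $i$, Lemma~\ref{lem:mom}(a) shows that the bracket equals
\[
\sigma\,\frac{(l_\sigma\hat S_{x_1\sigma}\cdots\hat S_{x_{i-1}\sigma})(+)}{l_\sigma(+)}+O(\vartheta^j).
\]
The main term is bounded and depends on neither $b_0$ nor $j$.
\end{proof}

We will choose a large constant $K$, then a large integer $N$, and finally $\delta$ so small that, in particular, $\phi\le N^{-2}$. With $\ell\tri L-4N$, define for $m\in\mathbb Z$
\begin{equation}
g_m\tri\frac K{N^2}\max\{m-\ell,0\}\,e^{-(m-\ell)/N},\qquad
\nu_m\tri g_m-2\cos\phi\;g_{m-1}+g_{m-2}.\label{g}
\end{equation}
Both sequences vanish for $m\le\ell$. Set
\begin{equation}
Z_0\tri1,\qquad Z_i\tri Z_{i-1}+\sum_{\ell<m\le i}\nu_mZ_{i-m}\,\psi_m(b_{i-m}^i),\qquad P_\kappa(b^n)\tri Q(b^n)Z_n.\label{Z}
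\end{equation}
The sequence $Z_i$ is a $Q$-martingale, so $P_\kappa$ has total mass one.

\begin{lemma}\label{lem:pos}
There are $K$ and $N$, depending only on $(\alpha,\beta)$, such that for small $\delta$ and every $n$, $P_\kappa$ is the output law of an input without feedback, and $D(P_\kappa\|Q)\le Cn\tau^L$.
\end{lemma}
\begin{proof}
Fix an infinite input sequence. We may assume that all its runs are finite. Define the row vectors and scalars
\[
w_i(b_i)\tri r^{-i}\sum_{b_1^{i-1}}Q(b^i)Z_iV(a^i|b_0^i),\qquad w_0\tri(1,0),\qquad p_i\tri w_i\one .
\]
The signed input with output $P_\kappa$ gives $a^n$ the mass $r^np_n$, so we must prove $p_n\ge0$. By (\ref{Z}),
\begin{equation}
w_i=w_{i-1}U_{a_i}+\sum_{\ell<m\le i}\nu_mw_{i-m}\Gamma(a_{i-m+1}^i).\label{w}
\end{equation}

We use the weight and the norm
\[
\omega(j)\tri1+|G_j|/N,\qquad\|x\|_\omega\tri\sum_j\|x_j\|\,\omega(j).
\]
The weight is even, and $\omega(i+j)\le\omega(i)\omega(j)$ because $|G_{i+j}|\le|G_i|+|G_j|$. Also $\omega(m)\le1+2|m-L|/N$. Taking differences in (\ref{g}) gives
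\begin{equation}
\|g\|_\omega\le CK,\qquad\|(g_m-g_{m-1})_m\|_\omega\le CK/N,\qquad\|\nu\|_\omega\le CK/N^2.\label{norms}
\end{equation}
For the last bound, the two terms with $\ell<m\le\ell+2$ are $O(K/N^2)$, and the later ones are $O(KN^{-3}(1+t)e^{-t})$ with $t=(m-\ell)/N$.

Fix $\gamma\in(0,\kappa_--r_0)$ such that
\begin{equation}
2r_0-\frac{r_0^2}{1-r_0+\gamma}<1-r_0-\gamma.\label{gam}
\end{equation}
This is possible by (\ref{order}), since at $\gamma=0$ the right side exceeds the left by $(1-2r_0)^2/(1-r_0)$.

Let $t$ be zero or the last time of a run. The windows that start before $t$ contribute to (\ref{w}), at time $t+j$, the vector
\[
\varepsilon^{t}_j\tri\sum_{0\le i<t}\nu_{t+j-i}\,w_i\,\Gamma(a_{i+1}^{t+j}),\qquad j\ge1 .
\]
We prove by induction over runs that
\begin{equation}
p_t>0,\qquad r_0+\gamma\le\frac{w_tT_{a_{t+1}}\one}{p_t}\le1-r_0+\gamma,\qquad\|\varepsilon^t\|_\omega\le N^{-1/2}p_t,\label{H}
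\end{equation}
and that $p$ is positive throughout each run. At $t=0$ the ratio is $\kappa$ or $\bk$ and $\varepsilon^0=0$, so (\ref{H}) holds.

Assume (\ref{H}) at time $t$. Move the time origin to $t$ and divide all vectors by $p_t$, so that $p_0=1$. Let $\sigma$ be the symbol of the next run. Write $U=U_\sigma$, $v=v_\sigma$, $\varepsilon=\varepsilon^t$, and
\[
\rho_k\tri w_kT_\sigma\one/p_k,\qquad s\tri\rho_0/r-1\in[c,C].
\]
By (\ref{order}), $\one$ and $T_\sigma\one$ form a uniformly well conditioned basis. Hence $\|w_k\|\le Cp_k$ whenever $p_k>0$ and $\rho_k$ is bounded; in particular $\|w_0\|\le C$. Below, $k$ ranges over the current run. Convolutions involve nonnegative indices only, and power series identities are read up to the end of the run.

\emph{Step 1: a scalar renewal equation.} By (\ref{Gam}) and (\ref{w}),
\begin{equation}
w_k=w_{k-1}U+\varepsilon_k+(\nu*p)_k\,v.\label{run}
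\end{equation}
Let $\Pi(z)\tri1-2z\cos\phi+z^2$. Then $(I-zU)(I-zU^{-1})=\Pi(z)I$ and $\nu(z)=\Pi(z)g(z)$. Passing to generating functions in (\ref{run}), we find
\begin{equation}
p=x+q*p,\qquad x_k\tri\Big(w_0U^k+\sum_{j=1}^k\varepsilon_jU^{k-j}\Big)\one,\qquad q_m\tri g_m-\theta g_{m-1},\label{ren}
\end{equation}
where $\theta\tri vU^{-1}\one=2\cos\phi-vU\one$. Since $v$ is a probability vector, (\ref{order}) gives $vU\one\ge\kappa/r\ge1+c$. Thus $-C\le\theta\le1-c$. As $g_{m-1}\le e^{1/N}g_m$, for large $N$ we have
\[
cg_m\le q_m\le Cg_m .
\]

For $k\le N$ the convolution terms vanish. By (\ref{pow}), (\ref{Ub}), (\ref{H}) and $k\phi\le1/N$,
\begin{equation}
p_k=1+\big(s+O(N^{-1/2})\big)k,\qquad w_k(U-I)\one=s+O(N^{-1/2})\qquad(0\le k\le N).\label{short}
\end{equation}
For general $k$ we use $1+|G_{k-j}|\le N\omega(k)\omega(j)$, which gives $x_k=sG_k+O(N^{1/2}\omega(k))$. If $N\le k\le L-N$, then $G_k\ge N/2$, so $G_k\ge N\omega(k)/3$. Hence there is a constant $c_0>0$ such that, for large $N$,
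\begin{equation}
x_k\ge2c_0N\omega(k)\quad(N\le k\le L-N),\qquad x_k\ge-CN\omega(k)\quad(\text{all }k).\label{free}
\end{equation}

\emph{Step 2: positivity within the run.} Put $y(z)\tri\Pi(z)p(z)$ and $Y_k\tri\sum_{i=0}^k|y_i|\,\omega(k-i)$. By (\ref{ren}), $y=y^0+q*y$, where
\[
y^0(z)=\Pi(z)x(z)=(w_0+\varepsilon(z))(I-zU^{-1})\one,\qquad\|y^0\|_\omega\le C .
\]
Since $q\ge0$, it follows that $Y_k\le C\omega(k)+(q*Y)_k$. We claim that
\begin{equation}
X_k\tri p_k-NY_k/K^2\ge c_0N\omega(k)\qquad(k\ge N).\label{X}
\end{equation}
For $k<N$ we have $p_k>0$ and $Y_k\le C$, so $X_k\ge-CN/K^2$. Using $\sum_mq_m\le CK$, we obtain for $k\ge N$
\[
X_k\ge x_k-\frac{CN\omega(k)}K+\sum_{\ell<m\le k-N}q_mX_{k-m}.
\]
We argue by induction on $k$, so that every term of the sum is nonnegative. If $k\le L-N$, then (\ref{free}) proves (\ref{X}) for large $K$. If $k>L-N$, the sum includes all $m\in[L-3N,L-2N]$. The corresponding weights $q_m$ add up to at least $cK$, and for these $m$ we have $\omega(k)\le\omega(m)\omega(k-m)\le7\omega(k-m)$. So $X_k\ge(cK-C)N\omega(k)$, which again proves (\ref{X}) for large $K$.

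The constants used so far depend on neither $K$ nor $N$. We now fix $K$ and absorb it into the constants. By (\ref{short}) and (\ref{X}), $p_k>0$ throughout the run, and for large $N$
\begin{equation}
\omega(k)\le(1-c)p_k\quad(k\ge1),\qquad1+Y_k\le Cp_k/N\quad(k\ge N).\label{grow}
\end{equation}

\emph{Step 3: the ratio in (\ref{H}).} For $1\le k\le N$, (\ref{short}) gives
\[
r\le\rho_k\le r\Big(1+\frac s{1+s}\Big)+O(N^{-1/2})=2r-\frac{r^2}{\rho_0}+O(N^{-1/2}).
\]
For $k>N$, iterate (\ref{run}) and use (\ref{Ub}) and $\nu*p=g*y$. This gives $|w_k(U-I)\one|\le C(1+Y_k)$, so $\rho_k=r+O(1/N)$ by (\ref{grow}). In both cases, for large $N$ and small $\delta$, (\ref{gam}) implies
\[
r_0-\gamma\le\rho_k\le1-r_0-\gamma .
\]
In particular, $\|w_k\|\le Cp_k$ throughout the run. If the run ends at $k$, the next ratio in (\ref{H}) is $1-\rho_k$, which lies in the required interval.

\emph{Step 4: the effect on later runs.} Let $k$ be the length of the run. The new sequence in (\ref{H}) is $\varepsilon_{k+j}+\varepsilon'_j$, $j\ge1$, where
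\[
\varepsilon'_j\tri\sum_{i=0}^{k-1}\nu_{k+j-i}\,w_i\,\Gamma(\sigma^{k-i}a_{k+1}^{k+j}).
\]
The first part has norm at most $\omega(k)N^{-1/2}\le(1-c)N^{-1/2}p_k$. For large $N$ it therefore suffices to prove
\begin{equation}
\|\varepsilon'\|_\omega\le Cp_k/N.\label{emit}
\end{equation}
We use $\omega(j)\le\omega(k+j-i)\omega(k-i)$ repeatedly. If $k\le N$, then (\ref{norms}) and (\ref{short}) give
\[
\|\varepsilon'\|_\omega\le C\|\nu\|_\omega\sum_{i=0}^{k-1}\omega(k-i)p_i\le Cp_k/N .
\]

Let $k>N$. Since $1/\Pi(z)=\sum_jG_{j+1}z^j$ and the differences $G_{j+1}-G_j$ are bounded,
\begin{equation}
|p_i-p_{i-1}|\le CY_k\le Cp_k/N\qquad(1\le i\le k).\label{lip}
\end{equation}
Insert the second formula of (\ref{Gam}) into $\varepsilon'_j$. By (\ref{lip}), the error terms have total norm at most
\[
C\|\nu\|_\omega\sum_{i=0}^{k-1}\vartheta^{k-i}\omega(k-i)p_i\le Cp_k/N^2 .
\]
The main term is the bounded vector $R(\sigma,a_{k+1}^{k+j})$, which does not depend on $i$, multiplied by
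\[
\sum_{i=0}^{k-1}\nu_{k+j-i}\,p_i=\sum_{i=0}^kg_{k+j-i}\,y_i-p_k(g_j-g_{j-1})-(p_k-p_{k-1})g_{j-1}.
\]
This identity is summation by parts. By (\ref{norms}), (\ref{grow}) and (\ref{lip}), each of the three terms on the right has norm $O(p_k/N)$ as a sequence in $j$. This proves (\ref{emit}). Fixing $N$ large closes the induction, so $P_\kappa$ is the output of a nonnegative input.

\emph{Step 5: the divergence.} We now absorb $N$ into the constants as well. The $L^2(Q)$ norms of the martingale $Z_i$ are nondecreasing. By Lemma~\ref{lem:loc} and the Markov property,
\[
\|Z_i-Z_{i-1}\|_2\le C\sum_{m>\ell}|\nu_m|\tau^{m/2}\,\|Z_{i-1}\|_2\le C\tau^{L/2}\|Z_{i-1}\|_2 .
\]
Orthogonality of the increments gives $\E_QZ_n^2\le(1+C\tau^L)^n$. By Jensen's inequality, $D(P_\kappa\|Q)\le\log\E_QZ_n^2\le Cn\tau^L$.
\end{proof}

\subsection{Meeting the Transmission Cost}
\begin{proof}[Proof of Theorem~\ref{th:main}]
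The lower bound in (\ref{main}) follows from Lemmas~\ref{lem:div} and~\ref{lem:low} and from (\ref{tauL}).

For the upper bound, fix $n$ and apply Lemma~\ref{lem:pos} at each $\tilde\kappa\in[\kappa-\delta^2,\kappa+\delta^2]$, with $\tilde\lambda=\bb+u\tilde\kappa$. By (\ref{tauL}),
\[
\tfrac1nD(P_{\tilde\kappa}\|Q_{\tilde\lambda})\le Ce^{-\Xi(\alpha,\beta)/\sqrt\delta}
\]
uniformly on this interval. By (\ref{div}) and Pinsker's inequality, the actual cost of the corresponding input differs from $\tilde\kappa$ by less than $\delta^2$, for all $\delta$ below a threshold independent of $n$. This cost is a continuous function of $\tilde\kappa$, because all the coefficients in (\ref{Z}) are continuous. It therefore equals $\kappa$ for some $\tilde\kappa$ in the interval. For that value, (\ref{div}) gives $\Delta_n(\kappa)\le\frac1nD(P_{\tilde\kappa}\|Q_{\tilde\lambda})$.
\end{proof}

\begin{remark}\label{rem:ineq}
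Suppose the average cost is only required to be at most $\kappa$. The feedback capacity is then $C^{fb}(\min\{\kappa,\kappa^*\})$ \cite{kc}, and by Theorem~\ref{th:int} it is attained without feedback when $\kappa\ge\kappa_-$. Let $\kappa<\kappa_-$. As a function of $\kappa'$, the term $C^{fb}(\kappa')+D_2(\lambda'\|\lambda)$ in (\ref{div}) is the tangent to $C^{fb}$ at $\kappa$. Since $\kappa<\kappa^*$, it is at most $C^{fb}(\kappa)$ for $\kappa'\le\kappa$. Our lower bounds on $D(P\|Q)$ hold at any cost. Hence feedback increases capacity under the inequality constraint exactly when $\kappa<\kappa_-$, and (\ref{main}) remains valid.
\end{remark}

\begin{remark}
For the channel $\alpha=0.92$, $\beta=0.79$ used in \cite{kc}, we get $\kappa_-\approx0.412$, $\kappa_+\approx0.679$, $\Xi(\alpha,\beta)\approx2.55$ and $\Xi(\beta,\alpha)\approx2.38$. Feedback therefore strictly increases capacity at the equality constraint $\kappa=0.71$ illustrated there.
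\end{remark}

\section{Conclusions}
For $\alpha+\beta>1$, the feedback capacity formula of the BSSC remains valid without feedback exactly on $[\kappa_-,\kappa_+]$, and on this interval Markov inputs attain it only when $d=0$ or $\kappa=1/2$. Just beyond a critical cost in $(0,1)$, the gain has the exact order $e^{-\Xi/\sqrt\delta}$. Thus the two capacities agree to all orders at such a point, and the capacity without feedback is not analytic there. We have not determined the bounded prefactor in (\ref{main}), nor a closed form for $C^{nfb}(\kappa)$ outside the interval.

\end{document}
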